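\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\ee}{{\boldsymbol\varepsilon}}
\newcommand{\yy}{\mathbf y}
\newcommand{\ho}{{\rm hom}}

\begin{document}

\title{Reiterated homogenization of convex integral functionals: the sharp growth condition and the admissible number of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that reiterated periodic homogenization holds for all convex integrands lying between two N-functions $A\le B$ if and only if $\int^\infty(\widetilde A^{-1})'(B^{-1})'\,dr=\infty$. No $\triangle_2$ condition is assumed. When the integral converges, minimizers may have no limit, even for a scalar, strictly convex integrand which is smooth in the oscillating variables. The same condition characterizes the absence of the Lavrentiev phenomenon. We also let the number of scales tend to infinity. For integrands bounded in $C^m$, it suffices that the sum of the $m$-th powers of the ratios of consecutive scales tends to zero, and this is sharp.
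\end{abstract}

\noindent{\it Keywords: Convex integrand, reiterated homogenization, Orlicz-Sobolev spaces, Lipschitz truncation, Lavrentiev phenomenon.}\\
{\bf 35B27, 46E30, 49J45}

\section{Introduction}

Two-scale convergence \cite{Ng,Al} and its multiscale version \cite{AB} give a direct route to the effective behaviour of a medium which is periodic on several separated scales. For convex energies with $p$-growth the outcome is the reiterated formula of \cite{BL,FZ}, which holds for a wide class of discontinuous integrands \cite{Ba}. Fotso Tachago, Nnang and Zappale \cite{FNZ} carried the method over to integrands controlled from above and below by one N-function which satisfies, together with its conjugate, the $\triangle_2$ condition; see also \cite{FGNZ,DFNT}. With a single scale much more is true: scalar convex energies homogenize with no relation between the lower and the upper bound \cite{JKO,RS}. (See \cite{APS} for recent vectorial results.)

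We determine exactly how far the two bounds may be apart when there are several scales. We also determine how many scales can be homogenized at once.

Let $\Omega\subset\R^N$ be a bounded Lipschitz open set, $Y=(0,1)^N$ and $\M=\R^{d\times N}$. A list of scales is a vector $\ee=(\varepsilon_1,\dots,\varepsilon_n)$ with $1=:\varepsilon_0>\varepsilon_1>\dots>\varepsilon_n>0$. We write
$$
\delta_k=\frac{\varepsilon_k}{\varepsilon_{k-1}},\qquad \frac x\ee=\Big(\frac{x}{\varepsilon_1},\dots,\frac{x}{\varepsilon_n}\Big),\qquad \yy=(y_1,\dots,y_n).
$$
A sequence of lists of fixed length is \emph{separated} if $\delta_k\to0$ for $1\le k\le n$. Given $g\in L^\infty(\Omega;\R^d)$, we study the problem
\begin{equation}\label{P}
\min\Big\{F_\ee(u)-\int_\Omega g\cdot u\,dx:\ u\in W^{1,1}_0(\Omega;\R^d)\Big\},\qquad F_\ee(u)=\int_\Omega f\Big(\frac x\ee,Du\Big)dx .
\end{equation}
Let $A$ and $B$ be arbitrary N-functions with $A\le B$ near infinity. The integrand $f:(\R^N)^n\times\M\to[0,\infty)$ is subject to the following hypotheses:

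$(H_1)$ for every $\eta>0$ there is a compact set $K\subset Y$ with $|Y\setminus K|<\eta$ such that $f$ is continuous on $K^n\times\M$;

$(H_2)$ $f(\yy,\cdot)$ is convex;

$(H_3)$ $f$ is $Y$-periodic in each $y_k$;

$(H_4)$ there is $c\ge1$ such that $A(|\xi|/c)-c\le f(\yy,\xi)\le B(c|\xi|)+c$.

\smallskip
Hypothesis $(H_1)$ is taken from \cite{Ba}. By the Scorza-Dragoni theorem it holds if $f$ is measurable in one of the $y_k$ and continuous in the other variables, as in \cite{FNZ}.

The space of multiscale gradients is
$$
\mathcal G=\Big\{\sum_{k=1}^nD_{y_k}u_k(y_1,\dots,y_k):\ u_k\in L^1\big(Y^{k-1};W^{1,1}_{per}(Y;\R^d)\big)\Big\},
$$
and the expected limit is given by the reiterated formula
\begin{equation}\label{cell}
f_\ho(\xi)=\inf_{\Phi\in\mathcal G}\int_{Y^n}f(\yy,\xi+\Phi)\,d\yy,\qquad F_\ho(u)=\int_\Omega f_\ho(Du)\,dx .
\end{equation}
All functionals are extended by $+\infty$ outside $W^{1,1}_0$, and $\Gamma$-limits are taken in $L^1(\Omega;\R^d)$. Let $\widetilde A$ be the conjugate of $A$. Our growth condition is
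\begin{equation}\label{crit}
\int_1^\infty(\widetilde A^{-1})'(r)\,(B^{-1})'(r)\,dr=\infty .
\end{equation}

\begin{theorem}\label{main}
Let $N\ge2$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{crit} holds.
\item[(b)] For all $d$ and $n$, every $f$ satisfying $(H_1)$--$(H_4)$ and every separated sequence of scales, $F_\ee$ $\Gamma$-converges to $F_\ho$.
\item[(c)] Let $d=1$ and $\ee=(\varepsilon,\varepsilon^2)$. For every $g\in C^\infty_c(\Omega)$ and every continuous $f(y,z,\xi)$ which satisfies $(H_1)$--$(H_4)$, is $C^\infty$ in $(y,z)$, and is radial and strictly convex in $\xi$, the solutions of \eqref{P} converge in $\mathcal D'(\Omega)$ as $\varepsilon\to0$.
\item[(d)] For all $d$, every $g\in L^\infty$ and every convex Carath\'eodory integrand $\varphi:\Omega\times\M\to[0,\infty)$ with the bounds in $(H_4)$, the functional $\int_\Omega(\varphi(x,Du)-g\cdot u)\,dx$ has the same infimum on $W^{1,\infty}_0$ as on $W^{1,1}_0$.
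\end{itemize}
\end{theorem}

Condition \eqref{crit} always holds when $A=B$. Thus, on Lipschitz sets, both $\triangle_2$ assumptions of \cite{FNZ} can be removed. The condition fails for $A=t^p$, $B=t^q$ whenever $1<p<q$. For $A=t^p$ and $B\sim t^p\log^bt$ it holds exactly when $b\le p$. These and other examples are checked in Remark \ref{examples}.

Our second result allows the number of scales to diverge.

\begin{theorem}\label{many}
Assume \eqref{crit} and let $m\ge1$ be an integer. For $j\in\mathbb N$ let $f_j$ be an integrand with $n_j$ scales, satisfying $(H_1)$--$(H_4)$ with $c$ independent of $j$. Suppose that

$(H_5)$ for every $\xi$, $f_j(\cdot,\xi)\in C^m$ and $\sup_j\max_{|\gamma|\le m}\|\partial_\yy^\gamma f_j(\cdot,\xi)\|_\infty<\infty$.

\noindent Let $F_j$ and $F_{j,\ho}$ be the functionals associated with $f_j$ and with a list $\ee_j$ of $n_j$ scales. If the ratios of these lists satisfy
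\begin{equation}\label{sep}
\sum_{k=1}^{n_j}\delta_k^{\,m}\to0\qquad\text{as }j\to\infty,
\end{equation}
then for every $g\in L^\infty(\Omega;\R^d)$
\begin{equation}\label{diff}
\min_u\Big(F_j(u)-\int_\Omega g\cdot u\Big)-\min_u\Big(F_{j,\ho}(u)-\int_\Omega g\cdot u\Big)\to0 .
\end{equation}
Moreover, $F_j$ and $F_{j,\ho}$ $\Gamma$-converge along the same subsequences, to the same limits.

Conversely, suppose that $\varepsilon_1\to0$, that $1/\delta_k$ is an integer for $k\ge2$, and that \eqref{sep} fails. Then there are integrands $f_j=a_j(\yy)|\xi|^2$ with $1\le a_j\le3$ which satisfy $(H_5)$ and for which \eqref{diff} fails for every $g\ne0$.
\end{theorem}

For the scales $\varepsilon,\varepsilon^2,\dots,\varepsilon^n$, condition \eqref{sep} reads $n\varepsilon^m\to0$. For linear equations and fixed $n$, convergence rates are given in \cite{NSX,NXZ}. Linear equations with infinitely many scales are treated in \cite{AB,SXZ} through approximation by finitely many. In Theorem \ref{many} the dependence on $y_k$ need not decay with $k$. For instance, one may take $f_j=\big(2+\sin\sum_{k\le n_j}b(y_k)\big)B(|\xi|)$ with $b$ smooth and periodic.

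The closest result we know to (a)$\Leftrightarrow$(d) is due to Balci and Surnachev \cite{BS}. On the planar checkerboard with phases $t^2\log^{-b_1}(e+t)$ and $t^2\log^{b_2}(e+t)$, they find a gap exactly when $\min(b_1,b_2)>1$. Theorem \ref{main} shows that over all geometries and all intermediate integrands the threshold is $b_1+b_2>2$. For $B=\widetilde A$, \eqref{crit} becomes $\int^\infty A(t)t^{-3}dt=\infty$, the sharp condition in the theory of planar Jacobians \cite{KZ,KKMOZ}.

Several ideas in the proofs have a history. Integrating over the level of a Lipschitz truncation goes back at least to Lewis \cite{Le}, and Zhikov \cite{Zh2} used Lipschitz truncation for density problems. The new point here is the weight in Lemma \ref{average}, which is optimal for every pair $A,B$. The counterexample combines Zhikov's use of a solenoidal field to detect a gap \cite{Zh1,BDS}, a staircase laminate in the sense of Faraco \cite{Fa,FMO}, and the resonant sets used for discontinuous coefficients in \cite{Al,Ba}. For Theorem \ref{many} we use the fixed point scheme of Moulinec and Suquet \cite{MS} and a comparison of multipliers in the spirit of Bourgain \cite{Bo}.

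Section 2 contains the truncation argument and the multiscale analysis of regular integrands. Both theorems are proved in Section 3, together with the multiscale convergence of the gradients of minimizers. The laminate is constructed in the Appendix.

\section{Notation and Preliminaries}

We identify periodic functions with functions on the torus. The space $W^{1,\infty}_0$ consists of the Lipschitz maps vanishing on $\partial\Omega$. A star denotes the Fenchel conjugate in $\xi$. We write $G^\ee(x)=G(x/\ee)$ and $f^\ee(x,\xi)=f(x/\ee,\xi)$. For an integrand $\varphi$ on $\Omega\times\M$ we put
$$
V(\varphi)=V(\varphi,g)=\inf_{u\in W^{1,1}_0(\Omega;\R^d)}\int_\Omega\big(\varphi(x,Du)-g\cdot u\big)\,dx .
$$

For $\kappa=(\kappa_1,\dots,\kappa_n)\in(\mathbb Z^N)^n\setminus\{0\}$, let $\bar\kappa\in\mathbb Z^N$ be the last nonzero block of $\kappa$. The space $\mathcal G$ is closed in $L^1(Y^n;\M)$. Indeed, each $D_{y_k}u_k$ is a difference of two partial averages of the sum, and Poincar\'e's inequality applies. Taking Fej\'er means, we see that trigonometric polynomials are dense in $\mathcal G$ and that
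\begin{equation}\label{fourier}
\mathcal G=\{\Phi\in L^1:\ \widehat\Phi(0)=0,\ \text{each row of }\widehat\Phi(\kappa)\text{ is a multiple of }\bar\kappa\text{ for }\kappa\neq0\}.
\end{equation}

\subsection{Truncation in Orlicz-Sobolev spaces}

An N-function is a convex function $A:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $A(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Set
$$
\alpha=\widetilde A^{-1},\qquad\beta=B^{-1}.
$$
These functions are concave and unbounded. Their right derivatives $\alpha',\beta'$ are positive, nonincreasing and tend to zero at infinity. We have
\begin{equation}\label{conj}
A(\tau)=\sup_{r\ge0}(\tau\alpha(r)-r),\qquad\widetilde B(\tau)=\sup_{r\ge0}(\tau\beta(r)-r).
\end{equation}

Replacing $A,B$ by $A(\cdot/c),B(c\,\cdot)$ divides $\alpha$ and $\beta$ by $c$, and so does not affect \eqref{crit}. In the proofs of the positive statements we may therefore assume that $f(\yy,\cdot)$ belongs to
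$$
\mathcal C=\{\varphi:\M\to[0,\infty)\text{ convex}:\ A(|\xi|)-c\le\varphi(\xi)\le B(|\xi|)+c\}.
$$
Then $f_\ho\in\mathcal C$ by Jensen's inequality. A \emph{$\mathcal C$-integrand} is a function $\varphi(x,\xi)$, measurable in $x\in\Omega$, with $\varphi(x,\cdot)\in\mathcal C$.

For $\varphi\in\mathcal C$ and $\Lambda>0$ let
$$
\varphi_\Lambda(\xi)=\sup_{|\sigma|\le\Lambda}(\sigma\cdot\xi-\varphi^*(\sigma)),\qquad A_\Lambda(\tau)=\sup_{0\le t\le\Lambda}(t\tau-\widetilde A(t)).
$$
The function $\varphi_\Lambda$ is convex, nonnegative, $\Lambda$-Lipschitz and nondecreasing in $\Lambda$, and $A_\Lambda(|\cdot|)-c\le\varphi_\Lambda\le\varphi$. The subgradients of $\varphi$ on $\{|\xi|\le\rho\}$ have norm at most $B(\rho+1)+c$. Hence
\begin{equation}\label{agree}
\varphi_\Lambda(\xi)=\varphi(\xi)\qquad\text{if }|\xi|\le\rho\text{ and }\Lambda\ge B(\rho+1)+c .
\end{equation}
Since $\alpha'$ is nonincreasing, we also have
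\begin{equation}\label{layer}
A_{\alpha(r_1)}(\tau)=\sup_{0\le r\le r_1}(\tau\alpha(r)-r)=\int_0^{r_1}(\tau\alpha'(r)-1)_+\,dr .
\end{equation}

We use the classical Lipschitz truncation \cite{AF,DMS} in the following form. Let $u\in W^{1,1}_0(\Omega;\R^d)$ be extended by zero, let $\mathcal M$ be the maximal operator, and put $E_\lambda=\Omega\cap\{\mathcal M|Du|>2\lambda\}$. There is $u_\lambda\in W^{1,\infty}_0$ such that
\begin{equation}\label{trunc}
|Du_\lambda|\le C\lambda,\qquad Du_\lambda=Du\ \text{ a.e. in }\Omega\setminus E_\lambda,\qquad|E_\lambda|\le C\int_\Omega\Big(\frac{|Du|}{\lambda}-1\Big)_+dx,
\end{equation}
where $C=C(\Omega,d)$. The last inequality is the weak type estimate for $(|Du|-\lambda)_+$.

\begin{lemma}\label{average}
There is $C_0=C_0(\Omega,d)$ with the following property. Let $0<r_0<r_1$, $u\in W^{1,1}_0(\Omega;\R^d)$, and
$$
I=\int_{r_0}^{r_1}\alpha'\beta'\,dr,\qquad\mathcal E=\int_\Omega A_{\alpha(r_1)}(|Du|)\,dx .
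$$
Then there are $w\in W^{1,\infty}_0$ and a measurable $\chi:\Omega\to[0,1]$ such that
\begin{itemize}
\item[(i)] $|Dw|\le C_0/\alpha'(r_1)$ a.e., and $|Du|\le C_0/\alpha'(r_1)$ a.e. in $\{\chi>0\}$;
\item[(ii)] $\int_\Omega(1-\chi)\,dx\le C_0\mathcal E/r_0$;
\item[(iii)] $\int_\Omega B\big(I\,|Dw-\chi Du|/C_0\big)\,dx\le C_0\mathcal E$.
\end{itemize}
\end{lemma}

\begin{proof}
For $r>0$ let $\lambda(r)$ be the power of $2$ in $[1/\alpha'(r),2/\alpha'(r))$, and put $E(r)=E_{\lambda(r)}$. These sets decrease as $r$ grows. By \eqref{trunc} and \eqref{layer},
\begin{equation}\label{sets}
\int_0^{r_1}|E(r)|\,dr\le C\int_\Omega\int_0^{r_1}(|Du|\alpha'(r)-1)_+\,dr\,dx=C\mathcal E .
\end{equation}
Define
$$
w=\frac1I\int_{r_0}^{r_1}u_{\lambda(r)}\,\alpha'\beta'\,dr,\qquad\chi=\frac1I\int_{r_0}^{r_1}1_{\Omega\setminus E(r)}\,\alpha'\beta'\,dr .
$$
Both are finite convex combinations. Assertion (i) follows from \eqref{trunc} and from $|Du|\le2\lambda$ outside $E_\lambda$. Assertion (ii) follows from $1-\chi\le1_{E(r_0)}$ and \eqref{sets}.

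For $x\in\Omega$, the set $\{r\in(0,r_1):x\in E(r)\}$ is an interval starting at $0$. Let $\rho(x)$ be its length. Since $|Du_{\lambda(r)}|\alpha'(r)\le C$,
$$
|Dw-\chi Du|(x)\le\frac CI\int_0^{\rho(x)}\beta'\,dr=\frac CI\,B^{-1}(\rho(x)).
$$
By \eqref{sets}, $\int_\Omega\rho\,dx\le C\mathcal E$. This proves (iii).
\end{proof}

\begin{proposition}\label{uniform}
Assume \eqref{crit}. Given $g\in L^\infty$ and $\eta>0$, there are $\Lambda_0,\mu_0>0$ such that every $\mathcal C$-integrand $\varphi$ satisfies
\begin{equation}\label{sandwich}
\inf_{v\in W^{1,\infty}_0}\int_\Omega\big(\varphi(x,Dv)+\mu_0|Dv|^2-g\cdot v\big)\,dx\le V(\varphi_{\Lambda_0})+\eta .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Let $C_g$ be such that $|\int g\cdot u|\le C_g\|Du\|_1$ on $W^{1,1}_0$. For $\Lambda\ge2C_g$ we have $2C_g\tau\le A_\Lambda(\tau)+\widetilde A(2C_g)$. Also $V(\varphi_\Lambda)\le c|\Omega|$. Hence $V(\varphi_\Lambda)$ is finite, and every $u$ which realizes it up to an error at most $1$ satisfies
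\begin{equation}\label{apriori}
\int_\Omega A_\Lambda(|Du|)\,dx\le M,
\end{equation}
with $M$ independent of $\varphi$ and $\Lambda$.

Fix $r_0\ge1$ and $\theta\in(0,1)$. By \eqref{crit} there is $r_1$ such that $I=C_0/\theta$. Put
$$
\rho=C_0/\alpha'(r_1),\qquad\Lambda_0=\max\{2C_g,\ \alpha(r_1),\ B(\rho+1)+c\}.
$$
Let $u$ realize $V(\varphi_{\Lambda_0})$ up to $\eta/3$. Take $w,\chi$ from Lemma \ref{average}, and set $R=Dw-\chi Du$ and $v=(1-\theta)w$. Then $Dv$ is the convex combination
$$
Dv=(1-\theta)\chi\,Du+(1-\theta)(1-\chi)\,0+\theta\,\frac{(1-\theta)R}{\theta}.
$$
By \eqref{agree}, $\varphi(x,Du)=\varphi_{\Lambda_0}(x,Du)$ where $\chi>0$. Therefore
$$
\int_\Omega\varphi(x,Dv)\,dx\le\int_\Omega\varphi_{\Lambda_0}(x,Du)\,dx+\frac{cC_0M}{r_0}+\theta\,(c|\Omega|+C_0M).
$$

Next, $|Dv-Du|\le\theta|Du|+(1-\chi)|Du|+|R|$. We use $\alpha(r)\tau\le A_{\Lambda_0}(\tau)+r$ with $r=1$ and $r=r_0$, and $|R|\le\theta B(|R|/\theta)+\theta\widetilde B(1)$. This gives
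$$
\|Dv-Du\|_1\le\theta\,\frac{M+|\Omega|}{\alpha(1)}+\frac{(1+C_0)M}{\alpha(r_0)}+\theta\big(C_0M+\widetilde B(1)|\Omega|\big).
$$
Choose $r_0$ large and $\theta$ small, independently of $\varphi$, so that the total error, including that in the term with $g$, is at most $\eta/3$. Finally choose $\mu_0$ with $\mu_0\rho^2|\Omega|\le\eta/3$.
\end{proof}

\subsection{Averaging over many scales}

In this subsection and the next, $n$, $\ee$ and all functions on $Y^n$ depend on an index $j$, which is omitted. We assume \eqref{sep}, and constants do not depend on $j$. For large $j$ all $\delta_k$ are at most $1/2$, so that
\begin{equation}\label{geom}
\sum_{i=0}^k\varepsilon_i^{-1}\le2\varepsilon_k^{-1}.
\end{equation}

\begin{definition}
For a function $G$ on $Y^n$ put
$$
\|G\|_{p,\ee}=\sup_{\yy\in Y^n}\Big(\int_{(0,1)^N}\Big|G\Big(\yy+\frac x\ee\Big)\Big|^pdx\Big)^{1/p}.
$$
A sequence $G\in C^\infty_{per}(Y^n)$, with values in a fixed Euclidean space, is \emph{tame} if
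$$\sup_j\max_{|\gamma|\le m}\|\partial^\gamma G\|_{p,\ee}<\infty\qquad\text{for every }p<\infty.$$
\end{definition}

The number $\|G\|_{p,\ee}$ bounds the $L^p$ norm of $G(\yy+\cdot/\ee)$ on every unit cube. By Fubini's theorem it also bounds $\|G\|_{L^p(Y^n)}$. If $G$ is tame and $\Theta$ is a fixed smooth function whose derivatives grow at most polynomially, then $\Theta(G)$ is tame, by the chain rule and H\"older's inequality.

\begin{lemma}\label{mean}
If $G$ is tame, then $G^\ee-\int_{Y^n}G\rightharpoonup0$ in $L^2_{loc}(\R^N)$.
\end{lemma}

\begin{proof}
Fix $\phi,\psi\in C^\infty_c(\R^N)$ and set $W(\yy)=\int\psi(x)G(\yy+x/\ee)\,dx$. The partial derivatives of $W$ of order at most $m$ are uniformly bounded. Let $W_k$ be the average of $W$ over $y_{k+1},\dots,y_n$, and put
$$
U_k(x,y)=\phi(x)\,(W_k-W_{k-1})\Big(\frac x{\varepsilon_1},\dots,\frac x{\varepsilon_{k-1}},y\Big),\qquad1\le k\le n .
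$$
Then $\int_YU_k(x,y)\,dy=0$, and $|D^m_xU_k|\le C\varepsilon_{k-1}^{-m}$ by \eqref{geom}. By periodicity,
$$
\int_{\R^N}U_k\Big(x,\frac x{\varepsilon_k}\Big)dx=\int_Y\Big(\varepsilon_k^N\sum_{z\in\mathbb Z^N}U_k(\varepsilon_k(z+y),y)-\int_{\R^N}U_k(x,y)\,dx\Big)dy .
$$
The bracket is the error of a Riemann sum for a function supported in a fixed cube. The Euler--Maclaurin formula, applied to one coordinate at a time, bounds it by $C\varepsilon_k^m\|D_x^mU_k\|_\infty\le C\delta_k^m$. Summing over $k$ we obtain
$$
\Big|\int(\phi*\psi)\Big(G^\ee-\int_{Y^n}G\Big)dx\Big|=\Big|\int\phi\,(W^\ee-W_0)\,dx\Big|\le C\sum_{k=1}^n\delta_k^m\to0 .
$$
Since $G^\ee$ is bounded in $L^2_{loc}$, the test functions $\phi*\psi$ suffice.
\end{proof}

Let $P$ be the orthogonal projection of $L^2(Y^n;\M)$ onto $\mathcal G\cap L^2$. By \eqref{fourier}, it multiplies $\widehat G(\kappa)$ on the right by $\bar\kappa\otimes\bar\kappa/|\bar\kappa|^2$, and it annihilates constants. Fix an even function $\zeta\in C_c^\infty(\{|\omega|<1\};[0,1])$ which equals $1$ near the origin of $\R^N$. Define $P_\ee$ by
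$$
\widehat{P_\ee G}(\kappa)=\widehat G(\kappa)\,\Pi(\omega_\kappa),\qquad\omega_\kappa=\sum_{k=1}^n\frac{\kappa_k}{\varepsilon_k},\qquad\Pi(\omega)=(1-\zeta(\omega))\frac{\omega\otimes\omega}{|\omega|^2}.
$$

\begin{lemma}\label{proj}
Let $G$ be a tame sequence with values in $\M$. Then
\begin{itemize}
\item[(i)] $P_\ee G$ is tame and has mean zero;
\item[(ii)] $(P_\ee G)^\ee$ is a gradient, and ${\rm div}\,(G-P_\ee G)^\ee$ is bounded in $L^\infty(\R^N)$;
\item[(iii)] $\|P_\ee G-PG\|_{L^2(Y^n)}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $P_\ee$ preserves smoothness, commutes with derivatives and annihilates constants. Expanding in Fourier series, we see that $(P_\ee G)(\yy+\cdot/\ee)$ is obtained from $G(\yy+\cdot/\ee)$ by applying the Fourier multiplier $\Pi$ on $\R^N$. By Mikhlin's theorem this multiplier is bounded on $L^p(\R^N)$ for $1<p<\infty$. Its kernel decays rapidly at infinity, because the derivatives of $\Pi$ of order larger than $N$ are integrable. Splitting $G(\yy+\cdot/\ee)$ into a part near the unit cube and a part away from it gives $\|P_\ee G\|_{p,\ee}\le C_p\|G\|_{p,\ee}$. This proves (i).

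The field $(P_\ee G)^\ee$ is curl free. The divergence in (ii) is obtained from $G^\ee$ by the multiplier $2\pi i\,\zeta(\omega)\omega$, whose kernel is a Schwartz function. This proves (ii).

For (iii), fix $\theta\in(0,1/4)$. Call $\kappa$ \emph{low} if $|\kappa_i|\le\theta/\delta_{i+1}$ for all $i<n$. If $\kappa$ is low and $\kappa_k$ is its last nonzero block, then \eqref{geom} gives
$$
|\varepsilon_k\omega_\kappa-\kappa_k|\le\theta\sum_{i=1}^{k-1}\frac{\varepsilon_k}{\varepsilon_{i+1}}\le2\theta .
$$
Hence $|\omega_\kappa|\ge1$, and the symbols of $P_\ee$ and $P$ differ by at most $C\theta$ at $\kappa$. For the other frequencies,
$$
\sum_{\kappa\text{ not low}}|\widehat G(\kappa)|^2\le\sum_{i=1}^{n-1}\Big(\frac{\delta_{i+1}}\theta\Big)^{2m}\sum_\kappa|\kappa_i|^{2m}|\widehat G(\kappa)|^2\le C\theta^{-2m}\sum_{k=1}^n\delta_k^{2m}\to0 .
$$
So the upper limit in (iii) is at most $C\theta$, and $\theta$ is arbitrary.
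\end{proof}

\subsection{Reiterated homogenization of regular integrands}

We call $H:\R^l\times\M\to\R$ \emph{regular} if it is smooth and convex in the second variable, and each of its derivatives of positive order is bounded.

\begin{proposition}\label{regular}
Fix a regular $H$ and $\mu>0$. Let $a\in C^m_{per}(Y^n;\R^l)$ be a sequence whose partial derivatives of order at most $m$ are uniformly bounded, and let
$$h(\yy,\xi)=H(a(\yy),\xi)+\mu|\xi|^2.$$
If \eqref{sep} holds, then $V(h^\ee)-V(h_\ho)\to0$ for every $g\in L^\infty$.
\end{proposition}

\begin{proof}
Mollifying $a$ preserves its bounds and changes $h$ uniformly by as little as we wish. So we may assume that $a$ is smooth, and hence tame. After adding a constant, $\frac\mu2|\xi|^2\le h\le C(1+|\xi|^2)$.

We use the compactness theorem for integrands with quadratic growth \cite[Chapters 11, 12]{BD}. It gives a subsequence and a Carath\'eodory integrand $h_\infty$ such that $\int_Uh^\ee(x,Du)\,dx$ $\Gamma$-converges in $L^2(U)$ to $\int_Uh_\infty(x,Du)\,dx$ for every open $U\subset\Omega$. Here no boundary condition is imposed. The same theory gives $V(h^\ee)\to V(h_\infty)$. We may also assume that the convex functions $h_\ho$ converge pointwise to some $\bar h$. We claim that $h_\infty=\bar h$.

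\emph{Step 1: approximate correctors.} Fix $\xi$. The Hessian $D^2_\xi h$ lies between $2\mu$ and a constant $1/\tau$. Therefore
$$
T\Phi=P\big(\Phi-\tau D_\xi h(\cdot,\xi+\Phi)\big)
$$
is a contraction of $L^2(Y^n;\M)$ with constant $1-2\mu\tau$. Its fixed point $\Phi_*$ is bounded in $L^2$, belongs to $\mathcal G$, and satisfies $PD_\xi h(\cdot,\xi+\Phi_*)=0$. Thus $\Phi_*$ is the minimizer in the definition of $h_\ho(\xi)$.

Given $\eta\in(0,1)$, there is an integer $i$, independent of $j$, such that $\|T^i0-\Phi_*\|_2\le\eta$. Define $T_\ee$ as $T$, with $P_\ee$ in place of $P$, and put
$$
\Phi=T_\ee^i0,\qquad\Sigma=D_\xi h(\cdot,\xi+\Phi).
$$
By Lemma \ref{proj} and induction on the number of iterations, $\Phi$ is tame and $\|\Phi-T^i0\|_2\to0$. Hence $\Sigma$ is tame too. Using Lemma \ref{proj}(iii) once more, we obtain
\begin{equation}\label{almost}
\limsup\Big(\Big|\int_{Y^n}h(\yy,\xi+\Phi)\,d\yy-\bar h(\xi)\Big|+\|P_\ee\Sigma\|_{L^2(Y^n)}\Big)\le C\eta .
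\end{equation}
Here and in the next step $C$ does not depend on $\eta$.

\emph{Step 2: identification of $h_\infty$.} Let $U\subset\Omega$ be a cube. By Lemma \ref{proj}, $\Phi^\ee=Dw$ with $\int_Uw=0$. Apply Lemma \ref{mean} to the tame sequences $\Phi$, $|\Phi|^2$ and $|P_\ee\Sigma|^2$. We get $w\rightharpoonup0$ in $H^1(U)$, and
$$
\limsup\|Dw\|_{L^2(U)}\le C,\qquad\limsup\|(P_\ee\Sigma)^\ee\|_{L^2(U)}\le C\eta .
$$
By the same lemma and \eqref{almost}, the weak limit points of $h^\ee(x,\xi+Dw)$ are constants within $C\eta$ of $\bar h(\xi)$. Testing with $\xi x+w$ gives
$$\int_Uh_\infty(x,\xi)\,dx\le(\bar h(\xi)+C\eta)|U|.$$

Conversely, let $\xi x+v$ be a recovery sequence for $\xi x$ on $U$, so that $v\rightharpoonup0$ in $H^1(U)$. For $\phi\in C^\infty_c(U;[0,1])$, convexity and $h\ge0$ give
$$
\int_Uh^\ee(x,\xi+Dv)\,dx\ge\int_U\phi\,h^\ee(x,\xi+Dw)\,dx+\int_U\phi\,\Sigma^\ee\cdot D(v-w)\,dx .
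$$
In the last integral, the part $(P_\ee\Sigma)^\ee$ contributes at most $C\eta$ in the limit. The part $(\Sigma-P_\ee\Sigma)^\ee$ contributes $o(1)$, by integration by parts and Lemma \ref{proj}(ii). Letting $\eta\to0$ and $\phi\uparrow1$, we find $\int_Uh_\infty(x,\xi)\,dx=\bar h(\xi)|U|$. Since $U$ and $\xi$ are arbitrary, the claim follows.

Thus $V(h^\ee)\to V(\bar h)$. The argument of Step 2 also applies to the sequence $h_\ho$, with $w=0$ and a constant subgradient in place of $\Sigma^\ee$. It gives $V(h_\ho)\to V(\bar h)$. Every subsequence has a further subsequence along which this holds, so the proof is complete.
\end{proof}

\section{Homogenization of convex energies lying between two N-functions}

The passage from $f$ to $f_\Lambda$ may destroy smoothness in $\yy$. The next lemma restores it.

\begin{lemma}\label{nodes}
Given $\Lambda,\eta>0$, there are $\xi_1,\dots,\xi_l\in\M$ and a regular $H$ such that
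$$
\varphi_\Lambda(\xi)\le H\big(\varphi(\xi_1),\dots,\varphi(\xi_l),\xi\big)\le\varphi_\Lambda(\xi)+\eta\qquad\text{for all }\varphi\in\mathcal C,\ \xi\in\M .
$$
\end{lemma}

\begin{proof}
We have $\varphi_\Lambda(\xi)=\sup_{|\sigma|\le\Lambda}\big(\sigma\cdot\xi+\min_{\xi'}(\varphi(\xi')-\sigma\cdot\xi')\big)$. Any minimum point satisfies $A(|\xi'|)\le\Lambda|\xi'|+2c$. It therefore lies in a fixed ball, on which the elements of $\mathcal C$ are uniformly Lipschitz. Let $\xi_1,\dots,\xi_l$ be a fine enough net of that ball, and put
$$
H_0(a,\xi)=\sup_{|\sigma|\le\Lambda}\Big(\sigma\cdot\xi+\min_{1\le i\le l}(a_i-\sigma\cdot\xi_i)\Big).
$$
Then $H_0$ satisfies the required inequalities with $\eta/2$. It is convex in $\xi$ and globally Lipschitz in $(a,\xi)$. Mollify it with uniform error at most $\eta/4$, and add $\eta/4$.
\end{proof}

Assume \eqref{crit}, and fix $g$ and $\eta$. Let $\Lambda\ge\Lambda_0$ and $0<\mu\le\mu_0$, with $\Lambda_0,\mu_0$ from Proposition \ref{uniform}. With $H$ from Lemma \ref{nodes}, we associate with $f$ the integrand
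\begin{equation}\label{defh}
h(\yy,\xi)=H(a(\yy),\xi)+\mu|\xi|^2,\qquad a(\yy)=\big(f(\yy,\xi_1),\dots,f(\yy,\xi_l)\big).
\end{equation}
Both $f$ and $h$ lie between $f_{\Lambda_0}$ and $f+\mu_0|\xi|^2+\eta$. By \eqref{sandwich}, with $C_1=1+|\Omega|$,
\begin{equation}\label{close}
|V(f^\ee)-V(h^\ee)|\le C_1\eta\qquad\text{for all }n,\ f,\ \ee .
\end{equation}

\begin{proposition}\label{fixed}
Assume \eqref{crit}. If $f$ satisfies $(H_1)$--$(H_4)$ and the scales are separated, then $V(f^\ee)\to V(f_\ho)$ for every $g\in L^\infty$. Moreover, with $h$ as in \eqref{defh},
\begin{equation}\label{closehom}
|V(f_\ho)-V(h_\ho)|\le C_1\eta .
\end{equation}
\end{proposition}

\begin{proof}
We first show that $V(h^\ee)\to V(h_\ho)$. Let $\theta>0$, and take $K$ from $(H_1)$ with $|Y\setminus K|<\theta$. By Tietze's theorem and mollification there is a smooth periodic $a'$, bounded independently of $\theta$, with $|a-a'|\le\theta$ on $K^n$. The corresponding integrand $h'$ satisfies
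$$
|h-h'|\le C\theta+C\sum_{k=1}^n1_{Y\setminus K}(y_k).
$$
So replacing $h$ by $h'$ changes $V(h^\ee)$ and $V(h_\ho)$ by at most $Cn\theta$. Proposition \ref{regular} with $m=1$ applies to $h'$, and the assertion follows.

By \eqref{close}, every limit point $L$ of $V(f^\ee)$ now satisfies
\begin{equation}\label{limitpoint}
V\big((f_\Lambda)_\ho\big)-C_1\eta\le L\le V\big((f_\Lambda+\mu|\cdot|^2)_\ho\big)+2C_1\eta .
\end{equation}
Bounded fields are dense in $\mathcal G$ and $f_\Lambda$ is $\Lambda$-Lipschitz. Hence $(f_\Lambda+\mu|\cdot|^2)_\ho$ decreases pointwise to $(f_\Lambda)_\ho$ as $\mu\downarrow0$. The limit is Lipschitz, so its value $V$ can be computed on $C_c^\infty$. It follows that
$$L\le V((f_\Lambda)_\ho)+2C_1\eta\le V(f_\ho)+2C_1\eta.$$

Now let $\Lambda\to\infty$ through the integers. Fix $\xi$, and let $\Phi_\Lambda\in\mathcal G$ realize $(f_\Lambda)_\ho(\xi)$ up to $1/\Lambda$. Then $\int A_\Lambda(|\xi+\Phi_\Lambda|)\le C$, so that
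$$
\int_E|\xi+\Phi_\Lambda|\,d\yy\le\frac{C+\widetilde A(t)|E|}{t}\qquad\text{for }0<t\le\Lambda\text{ and measurable }E\subset Y^n .
$$
The sequence is thus equi-integrable, and a subsequence converges weakly to some $\Phi\in\mathcal G$. By lower semicontinuity, $\int f_t(\yy,\xi+\Phi)\le\lim_\Lambda(f_\Lambda)_\ho(\xi)$ for each $t$. Monotone convergence gives $(f_\Lambda)_\ho\uparrow f_\ho$.

By Jensen's inequality, $(f_\Lambda)_\ho\ge A_\Lambda(|\cdot|)-c$. So almost minimizers for $V((f_\Lambda)_\ho)$ satisfy \eqref{apriori}. The same compactness argument, now in $W^{1,1}_0$, yields $V((f_\Lambda)_\ho)\uparrow V(f_\ho)$. By \eqref{limitpoint}, $L\ge V(f_\ho)-C_1\eta$.

As $\eta$ is arbitrary, $V(f^\ee)\to V(f_\ho)$. Passing to the limit in \eqref{close} gives \eqref{closehom}.
\end{proof}

\begin{remark}\label{duality}
\rm The functionals defined by a sequence of $\mathcal C$-integrands $\varphi_j$ are convex and equicoercive on $L^1(\Omega;\R^d)$. Every subsequence has a $\Gamma$-convergent subsequence. Its limit $F$ is proper, convex and lower semicontinuous, and along it $V(\varphi_j,g)\to\min_u(F(u)-\int g\cdot u)$; see \cite{DM}. By Fenchel duality these numbers, for $g\in L^\infty$, determine $F$. Hence $\Gamma$-convergence to such an $F$ is equivalent to the convergence of all the corresponding minimum values.
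\end{remark}

For the converse direction we need a medium in which a large mean gradient and a large mean flux both have small cost. Put
$$
s_k=\frac1{\alpha'(2^k)},\qquad t_k=\frac1{\beta'(2^k)},\qquad\ell_k(\xi)=\big(t_k|\xi|-2\widetilde B(t_k)\big)_+ .
$$
The sequences $s_k,t_k$ are nondecreasing and tend to infinity. On any bounded set, $\ell_k$ vanishes for all large $k$. By Young's inequality,
\begin{equation}\label{hinge}
\ell_k(\xi)\le B(|\xi|),\qquad\text{and}\qquad t_k|\xi|\le2B(|\xi|)\ \text{ whenever }\ell_k(\xi)>0 .
\end{equation}
The following result is proved in the Appendix.

\begin{proposition}\label{stair}
Let $N\ge2$ and $d=1$, and suppose that \eqref{crit} fails. For every $\eta>0$ there are an integer $k_0$, a function $\phi\in W^{1,1}_0(Y)$ and, for $k\ge k_0$, functions $\chi_k\in C^\infty_c(Y;[0,1])$ with disjoint supports and divergence free fields $\psi_k\in C^\infty_c(Y;\R^N)$, with the following property. If $s=s_{k_0}$, $t=t_{k_0}$ and
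$$
f_0(y,\xi)=A(|\xi|)+\eta t\big(\sqrt{1+|\xi|^2}-1\big)+\sum_{k\ge k_0}\chi_k(y)\ell_k(\xi),
$$
then
\begin{align}
\int_Yf_0(y,se_1+D\phi)\,dy&\le4\eta st,\label{primal}\\
\int_Y(f_0+\ell_K)^*(y,te_1+\psi_K)\,dy&\le3\eta st\qquad\text{for every }K\ge k_0.\label{dual}
\end{align}
\end{proposition}

\subsection{Proof of Theorem \ref{main}}

The implication (a)$\Rightarrow$(b) follows from Proposition \ref{fixed} and Remark \ref{duality}. The implication (a)$\Rightarrow$(d) follows from Proposition \ref{uniform}.

To prove (b)$\Rightarrow$(c), note that the infimum in \eqref{cell} is attained, by the direct method. Hence $f_\ho$ is strictly convex when $f$ is. The limit problem then has a unique solution, and the solutions of \eqref{P} converge to it in $L^1$.

It remains to show that (c) and (d) fail when (a) fails. Apply Proposition \ref{stair} with $\eta=1/20$, and extend $f_0$, $\phi$ and $\psi_K$ periodically.

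\emph{Step 1: the integrand.} Choose $k_0\le K_1<K_2<\cdots$ with $t_{K_{j+1}}\ge2t_{K_j}$. Choose $\rho_j>0$ so that
$$
t_{K_j}\int_E|se_1+D\phi|\,dy\le2^{-j}\eta st\qquad\text{whenever }E\subset Y,\ |E|\le\rho_j .
$$
Let $\theta_j:\R\to[0,1]$ be smooth and $1$-periodic, with $\theta_j(0)=1$ and with support of measure at most $\rho_j$ in each period. Define
$$
f(y,z,\xi)=f_0(y,\xi)+\sum_{j\ge1}\theta_j\big((z-2jy)\cdot e_1\big)\,\ell_{K_j}(\xi).
$$
For bounded $\xi$ all the sums are finite. So $f$ is continuous, periodic and $C^\infty$ in $(y,z)$, and radial and strictly convex in $\xi$. It is nonnegative and vanishes at $\xi=0$.

If $J$ is the last index with $\ell_{K_J}(\xi)>0$, then \eqref{hinge} gives $\sum_j\ell_{K_j}(\xi)\le2t_{K_J}|\xi|\le4B(|\xi|)$. Therefore
$$A(|\xi|)\le f_0\le f\le A(|\xi|)+\eta t|\xi|+5B(|\xi|),$$
and $(H_4)$ holds.

Take $\varepsilon=1/q$ with $q\in\mathbb N$. Then $f^\ee(x,\xi)=f(y,qy,\xi)$ at $y=qx$, and this is $Y$-periodic in $y$. If $q=2j$, then
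\begin{equation}\label{even}
f(y,qy,\xi)\ge f_0(y,\xi)+\ell_{K_j}(\xi).
\end{equation}
If $q$ is odd, each $q-2j$ is a nonzero integer. Then $\theta_j((q-2j)y\cdot e_1)$ vanishes outside a subset of $Y$ of measure at most $\rho_j$, and \eqref{primal} gives
\begin{equation}\label{odd}
\int_Yf(y,qy,se_1+D\phi)\,dy\le5\eta st .
\end{equation}

\emph{Step 2: the load.} Multiply a fine smoothed sawtooth function of $x\cdot e_1$ by a cut-off function. This gives $w\in C^\infty_c(\Omega)$ with $|Dw|\le s+1$ and $Dw=\pm se_1$ on an open set $\Omega'$ of almost full measure. We arrange that
$$|\Omega\setminus\Omega'|\sup_{y,z,\ |\xi|\le s+1}f\le\eta st|\Omega|,\qquad|\Omega'|>|\Omega|/2.$$
Take $\vartheta\in C^\infty_c(\Omega';[-1,1])$ with $\vartheta\,\partial_1w\ge0$ and $\int|\vartheta|\ge|\Omega|/2$. Put $g=-t\,\partial_1\vartheta$. Then $\int gw\ge st|\Omega|/2$.

\emph{Step 3: odd $q$.} By a cell we mean a cube $(z+Y)/q$ with $z\in\mathbb Z^N$. On each cell contained in $\Omega'$ let $w_q=w\pm q^{-1}\phi(q\,\cdot)$, with the sign of $\partial_1w$. Elsewhere let $w_q=w$. Then $w_q\in W^{1,1}_0(\Omega)$ and $w_q\to w$ in $L^1$. Since $f$ is even in $\xi$, \eqref{odd} gives
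\begin{equation}\label{upper}
\limsup_{q\text{ odd}}V(f^\ee,g)\le\Big(6\eta-\frac12\Big)st|\Omega|=-\frac4{20}\,st|\Omega| .
\end{equation}

\emph{Step 4: even $q$.} Let $\vartheta_q$ be equal, on each cell, to the value of $\vartheta$ at its centre. For large $q$ it vanishes on all cells not contained in $\Omega$. For $K\ge k_0$ put $\sigma(x)=\vartheta_q(x)(te_1+\psi_K(qx))$. The field $\psi_K$ is divergence free and compactly supported in $Y$. Hence
$$\int_\Omega\sigma\cdot Dv\,dx=t\int_\Omega\vartheta_q\,\partial_1v\,dx\qquad\text{for }v\in W^{1,1}_0(\Omega).$$
The function $(f_0+\ell_K)^*(y,\cdot)$ is radial and convex and vanishes at $0$. By Young's inequality, $|\vartheta_q|\le1$ and \eqref{dual},
$$
\int_\Omega\big(f_0(qx,Dv)+\ell_K(Dv)-gv\big)\,dx\ge-3\eta st|\Omega|-t\|\vartheta-\vartheta_q\|_\infty\|Dv\|_1 .
$$
If the left side is negative, then $\|Dv\|_1$ is bounded independently of $q$ and $K$, because $f_0\ge A(|\cdot|)$. Thus, as $q\to\infty$ and uniformly in $K$ and $v$,
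\begin{equation}\label{lower}
\int_\Omega\big(f_0(qx,Dv)+\ell_K(Dv)-gv\big)\,dx\ge-\frac3{20}\,st|\Omega|-o(1).
\end{equation}
By \eqref{even}, \eqref{upper} and \eqref{lower}, $V(f^\ee,g)$ has no limit as $q\to\infty$.

\emph{Step 5: conclusion.} For $\tau\in[0,1]$ let $u_{q,\tau}$ solve \eqref{P} with load $\tau g$. These functions are bounded in $W^{1,1}_0$. The function $\tau\mapsto V(f^\ee,\tau g)$ is concave, vanishes at $0$, and has $-\int gu_{q,\tau}$ as a supergradient. Hence
$$
V(f^\ee,g)=-\int_0^1\int_\Omega g\,u_{q,\tau}\,dx\,d\tau .
$$
By dominated convergence, there is $\tau$ for which $\int gu_{q,\tau}$ has no limit as $q\to\infty$. So (c) fails.

Finally, let $\varphi(x,\xi)=f_0(qx,\xi)$ with $q$ large and odd. Then $V(\varphi,g)\le V(f^\ee,g)$ is bounded above as in \eqref{upper}. If $v$ is Lipschitz, then $\ell_K(Dv)=0$ for large $K$, so its energy is bounded below as in \eqref{lower}. So (d) fails. \ \rule{0.5em}{0.5em}

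\subsection{Proof of Theorem \ref{many}}

Fix $g$ and $\eta$, and associate $h_j$ with $f_j$ by \eqref{defh}. The function $H$, the number $\mu$ and the points $\xi_1,\dots,\xi_l$ do not depend on $j$. By $(H_5)$ and \eqref{sep}, Proposition \ref{regular} applies to $h_j$. Together with \eqref{close} and \eqref{closehom} it gives
$$
\limsup_j\big|V(f_j^{\ee_j})-V((f_j)_\ho)\big|\le2C_1\eta .
$$
This proves \eqref{diff}. The statement on $\Gamma$-limits follows from Remark \ref{duality}.

For the converse, there is $\rho\in(0,1/2]$ such that $\sum_{k\ge2}\delta_k^m\ge\rho$ for infinitely many $j$. For the other $j$ take $a_j=1$. Each term of the sum is at most $1/2$, so there is $J\subset\{2,\dots,n_j\}$ with $\rho\le\sum_{k\in J}\delta_k^m\le1$. Let $a_j=1+b$, where
$$
b(\yy)=\sum_{k\in J}\delta_k^m\Big(1-\cos\big(2\pi(y_k-\delta_k^{-1}y_{k-1})\cdot e_1\big)\Big).
$$
This function is periodic and $0\le b\le2$. A partial derivative of order between $1$ and $m$ annihilates all but at most two terms, and is therefore bounded by $2(2\pi)^m$. So $(H_5)$ holds.

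We have $b(x/\ee_j)=0$, and hence $f_j^{\ee_j}=|\xi|^2$. On the other hand $1/a_j\le1-b/3$, so the Cauchy--Schwarz inequality gives
$$
(f_j)_\ho(\xi)\ge\Big(\int_{Y^n}a_j^{-1}d\yy\Big)^{-1}|\xi|^2\ge\frac{|\xi|^2}{1-\rho/3}.
$$
Consequently $V((f_j)_\ho)\ge(1-\rho/3)V(|\cdot|^2)$. Since $V(|\cdot|^2)<0$ for $g\neq0$, \eqref{diff} fails. \ \rule{0.5em}{0.5em}

\medskip
The description of the gradients obtained in \cite{FNZ} also holds under \eqref{crit}.

\begin{corollary}
Assume \eqref{crit}. Let $f$ be strictly convex and satisfy $(H_1)$--$(H_4)$, and let the scales be separated. Then the solutions $u_\ee$ of \eqref{P} converge weakly in $W^{1,1}_0$ to the solution $u$ of the homogenized problem. Moreover, for $\phi\in C_c^\infty(\Omega)$ and $\psi\in C^\infty_{per}(Y^n)$,
$$
\int_\Omega Du_\ee\,\phi\,\psi^\ee\,dx\to\iint_{\Omega\times Y^n}\big(Du(x)+\Phi(x,\yy)\big)\phi(x)\psi(\yy)\,dx\,d\yy,
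$$
where $\Phi(x,\cdot)$ is the minimizer in \eqref{cell} for $\xi=Du(x)$.
\end{corollary}

\begin{proof}
The first assertion follows from $\Gamma$-convergence and the equi-integrability of $Du_\ee$. By \cite[Theorem 3.6]{Ba}, a subsequence of $Du_\ee$ has a multiscale limit $Du+\Phi$, which is the barycentre of its multiscale Young measure. Test ${\rm curl}\,Du_\ee=0$ with $\varepsilon_k\phi(x)e^{-2\pi i\omega_\kappa\cdot x}$, where $\kappa_k$ is the last nonzero block of $\kappa$. By \eqref{fourier} this gives $\Phi(x,\cdot)\in\mathcal G$ for a.e. $x$.

The lower bound by multiscale Young measures \cite[Theorem 4.14]{Ba} holds for nonnegative integrands of linear growth satisfying $(H_1)$, and hence for $f_\Lambda$. Using Jensen's inequality and letting $\Lambda\to\infty$, we get
$$\iint_{\Omega\times Y^n}f(\yy,Du+\Phi)\,dx\,d\yy\le\lim F_\ee(u_\ee)=F_\ho(u).$$
So $\Phi(x,\cdot)$ is the unique minimizer in \eqref{cell}, and the whole sequence converges.
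\end{proof}

\begin{remark}\label{examples}
\rm (1) For $r>R$ we have $\alpha(r)\beta'(r)\le\alpha(R)\beta'(r)+\int_R^r\alpha'\beta'$, and likewise with $\alpha,\beta$ exchanged. If \eqref{crit} fails, it follows that $(\alpha\beta)'\to0$ at infinity. For $A=B$ this contradicts the classical inequality $\widetilde A^{-1}(r)A^{-1}(r)\ge r$. So \eqref{crit} holds whenever $A=B$.

(2) If $\widetilde A,B\in\triangle_2$, then $\alpha'$ and $\beta'$ are comparable to $\alpha/r$ and $\beta/r$. Condition \eqref{crit} becomes
$$\int^\infty\frac{B^{-1}(r)}{A^{-1}(r)}\,\frac{dr}r=\infty.$$
It fails for two different powers. For $A\sim t^p\log^at$ and $B\sim t^p\log^bt$ with $p>1$, it means $b-a\le p$.

(3) For $A\sim t\log^at$ and $B\sim t\log^bt$ with $0<a\le b$, the integrand in \eqref{crit} behaves like $r^{-1}(\log r)^{a-b-1}$. The condition means $a=b$.

(4) For $A\sim e^t$ and $B\sim\exp(t\log^bt)$ with $b\ge0$, the integrand behaves like $(r\log r)^{-1}(\log\log r)^{-b}$. The condition means $b\le1$.
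\end{remark}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{stair}]
\emph{Step 1: choice of $k_0$.} Put $r_k=2^k$. By concavity, the suprema in \eqref{conj} for $\tau=s_k$ and $\tau=t_k$, respectively, are attained at $r_k$. Thus
\begin{equation}\label{cost}
A(s_k)\le s_k\alpha(r_k),\qquad\widetilde B(t_k)\le t_k\beta(r_k).
\end{equation}
Since $\alpha'\beta'$ is monotone and \eqref{crit} fails, $\sum_kr_k/(s_kt_k)<\infty$. Moreover,
$$\alpha(r_{k+1})-\alpha(r_k)\le r_k/s_k,\qquad\beta(r_{k+1})-\beta(r_k)\le r_k/t_k.$$
Summation by parts shows that the two series below converge. We choose $k_0$ so large that
\begin{equation}\label{tails}
\sum_{k\ge k_0}\alpha(r_{k+1})\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)\le\eta,\qquad\sum_{k\ge k_0}\beta(r_{k+1})\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\le\eta .
\end{equation}

\emph{Step 2: one lamination.} Let $G\subset Y$ be open and $0<b\le b'$. There are $v\in C^\infty_c(G)$ and disjoint open sets $G',G''\subset G$ such that the field $X=be_1+Dv$ satisfies
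$$
|X|\le b'+1,\qquad X=b'e_1\text{ on }G',\qquad X=0\text{ on }G'',
$$
$$
|G'|\le\frac b{b'}|G|,\qquad|G''|\le\Big(1-\frac b{b'}\Big)|G|,
$$
and $|G\setminus(G'\cup G'')|$ is as small as we wish.

For $b=b'$ take $v=0$. Otherwise consider the $1$-periodic function equal to $b'-b$ on $(0,b/b')$ and to $-b$ on $(b/b',1)$. It has mean zero. Mollify it slightly, and let $\Theta$ be a periodic primitive. Take $v=\nu^{-1}\chi(y)\Theta(\nu\,y\cdot e_1)$, where $\chi\in C_c^\infty(G;[0,1])$ equals $1$ on an open set of almost full measure and $\nu$ is large.

The same statement holds with $Dv$ replaced by a divergence free field in $C_c^\infty(G;\R^N)$. For this, use $(\partial_2v,-\partial_1v,0,\dots,0)$ with $v=\nu^{-1}\chi(y)\Theta(\nu\,y\cdot e_2)$.

\emph{Step 3: the staircase.} We construct fields $X_k=se_1+D\phi_k$ and $\sigma_k=te_1+\psi_k$, with $\phi_k,\psi_k$ smooth and compactly supported in $Y$ and ${\rm div}\,\psi_k=0$. We also construct decreasing open sets $G_k$ such that
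$$
(X_k,\sigma_k)=(s_ke_1,t_ke_1)\ \text{ on }G_k,\qquad|G_k|\le\frac{st}{s_kt_k}.
$$
Start with $G_{k_0}=Y$, $\phi_{k_0}=0$ and $\psi_{k_0}=0$.

Given stage $k$, apply Step 2 on $G_k$ to split the gradient into the values $0$ and $s_{k+1}e_1$. On the open set where it takes the second value, apply Step 2 again to split the flux into $0$ and $t_{k+1}e_1$. We obtain disjoint open sets $H_k,S_k,G_{k+1}\subset G_k$, with $G_{k+1}$ as required and
\begin{align*}
(X_{k+1},\sigma_{k+1})&=(0,t_ke_1)\ \text{ on }H_k,&|H_k|&\le\frac{st}{t_k}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big),\\
(X_{k+1},\sigma_{k+1})&=(s_{k+1}e_1,0)\ \text{ on }S_k,&|S_k|&\le\frac{st}{s_{k+1}}\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big).
\end{align*}
Later stages change nothing outside $G_{k+1}$.

Choose $\chi_k\in C^\infty_c(H_k;[0,1])$ equal to $1$ on most of $H_k$, and set
$$Z_k=G_k\setminus(\{\chi_k=1\}\cup S_k\cup G_{k+1}).$$
On $Z_k$ we have $|X_{k+1}|\le s_{k+1}+1$ and $|\sigma_{k+1}|\le t_{k+1}+1$. The measure of $Z_k$ can be made arbitrarily small. We arrange that
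\begin{equation}\label{rest}
\sum_k|Z_k|\big(A(s_{k+1}+1)+\widetilde A(t_{k+1}+1)\big)\le\eta st,\qquad\sum_k|Z_k|(s_{k+1}+1)\le s .
\end{equation}

\emph{Step 4: proof of \eqref{primal}.} Since $|G_k|\to0$, the fields $X_k$ converge a.e. to a field $X$, which equals $X_k$ outside $G_k$. We have
$$
\int_Y|X|\le\sum_ks_{k+1}|S_k|+s\le2s,\qquad\|X-X_k\|_1\le\int_{G_k}|X|+\frac{st}{t_k}\to0 .
$$
Hence $X=se_1+D\phi$ with $\phi\in W^{1,1}_0(Y)$. The field $X$ vanishes on the support of every $\chi_k$. By \eqref{cost}, \eqref{tails} and \eqref{rest},
$$
\int_Yf_0(y,X)\,dy\le\sum_kA(s_{k+1})|S_k|+\eta st+2\eta st\le4\eta st .
$$

\emph{Step 5: proof of \eqref{dual}.} The cube $Y$ is the disjoint union of $G_K$ and of the sets $\{\chi_k=1\}$, $S_k$, $Z_k$ for $k_0\le k<K$. On these sets $(f_0+\ell_K)^*(y,\sigma_K)$ is bounded, respectively, by
$$
2\widetilde B(t_K),\qquad2\widetilde B(t_k),\qquad0,\qquad\widetilde A(t_{k+1}+1).
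$$
The first two bounds follow from $\ell_k(\xi)\ge t_k|\xi|-2\widetilde B(t_k)$, and the last two from $f_0\ge A(|\cdot|)$. By \eqref{cost} and \eqref{rest}, the integral in \eqref{dual} is at most
$$
2st\Big[\frac{\beta(r_K)}{s_K}+\sum_{k_0\le k<K}\beta(r_k)\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\Big]+\eta st .
$$
Since $1/s_K=\sum_{k\ge K}(1/s_k-1/s_{k+1})$ and $\beta$ is increasing, the bracket is at most $\eta$ by \eqref{tails}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AF} E. Acerbi, N. Fusco, An approximation lemma for $W^{1,p}$ functions, in: \emph{Material Instabilities in Continuum Mechanics}, Oxford Univ. Press, 1988.

\bibitem{Al} G. Allaire, Homogenization and two-scale convergence, \emph{SIAM J. Math. Anal.} 23 (1992).

\bibitem{AB} G. Allaire, M. Briane, Multiscale convergence and reiterated homogenisation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 126 (1996).

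\bibitem{APS} D. Aruta, F. Prinari, F. Solombrino, Stochastic homogenization of nonconvex unbounded integral functionals with generalized Orlicz growth, arXiv:2603.29465.

\bibitem{BDS} A. Kh. Balci, L. Diening, M. Surnachev, New examples on Lavrentiev gap using fractals, \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{BS} A. Kh. Balci, M. Surnachev, Lavrentiev gap for some classes of generalized Orlicz functions, arXiv:2010.03264.

\bibitem{Ba} M. Barchiesi, Multiscale homogenization of convex functionals with discontinuous integrand, arXiv:math/0506409.

\bibitem{Bo} J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, \emph{Ark. Mat.} 21 (1983).

\bibitem{BD} A. Braides, A. Defranceschi, \emph{Homogenization of Multiple Integrals}, Oxford Univ. Press, 1998.

\bibitem{BL} A. Braides, D. Lukkassen, Reiterated homogenization of integral functionals, \emph{Math. Models Methods Appl. Sci.} 10 (2000).

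\bibitem{DM} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{DMS} L. Diening, J. M\'alek, M. Steinhauer, On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications, \emph{ESAIM Control Optim. Calc. Var.} 14 (2008).

\bibitem{DFNT} J. Dongho, J. Fotso Tachago, H. Nnang, T. F. A. Tchinda, Reiterated $\Sigma$-convergence in Orlicz setting and applications, arXiv:2507.21201.

\bibitem{Fa} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003).

\bibitem{FMO} D. Faraco, C. Mora-Corral, M. Oliva, Sobolev homeomorphisms with gradients of low rank via laminates, \emph{Adv. Calc. Var.} 11 (2018).

\bibitem{FZ} I. Fonseca, E. Zappale, Multiscale relaxation of convex functionals, \emph{J. Convex Anal.} 10 (2003).

\bibitem{FGNZ} J. Fotso Tachago, G. Gargiulo, H. Nnang, E. Zappale, Multiscale homogenization of integral convex functionals in Orlicz Sobolev setting, arXiv:1910.05778.

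\bibitem{FNZ} J. Fotso Tachago, H. Nnang, E. Zappale, Reiterated periodic homogenization of integral functionals with convex and nonstandard growth integrands, arXiv:1901.07217.

\bibitem{JKO} V. V. Jikov, S. M. Kozlov, O. A. Oleinik, \emph{Homogenization of Differential Operators and Integral Functionals}, Springer, 1994.

\bibitem{KKMOZ} J. Kauhanen, P. Koskela, J. Mal\'y, J. Onninen, X. Zhong, Mappings of finite distortion: sharp Orlicz-conditions, \emph{Rev. Mat. Iberoamericana} 19 (2003).

\bibitem{KZ} P. Koskela, X. Zhong, Minimal assumptions for the integrability of the Jacobian, \emph{Ricerche Mat.} 51 (2002).

\bibitem{Le} J. L. Lewis, On very weak solutions of certain elliptic systems, \emph{Comm. Partial Differential Equations} 18 (1993).

\bibitem{MS} H. Moulinec, P. Suquet, A numerical method for computing the overall response of nonlinear composites with complex microstructure, \emph{Comput. Methods Appl. Mech. Engrg.} 157 (1998).

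\bibitem{Ng} G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, \emph{SIAM J. Math. Anal.} 20 (1989).

\bibitem{NSX} W. Niu, Z. Shen, Y. Xu, Quantitative estimates in reiterated homogenization, arXiv:1909.09513.

\bibitem{NXZ} W. Niu, Y. Xu, J. Zhuge, Optimal convergence rates in multiscale elliptic homogenization, arXiv:2509.09410.

\bibitem{RS} M. Ruf, M. Sch\"affner, New homogenization results for convex integral functionals and their Euler-Lagrange equations, arXiv:2303.15337.

\bibitem{SXZ} Z. Shen, Y. Xu, J. Zhuge, Quantitative homogenization of elliptic equations with infinitely many scales, arXiv:2605.02561.

\bibitem{Zh1} V. V. Zhikov, On Lavrentiev's phenomenon, \emph{Russian J. Math. Phys.} 3 (1995).

\bibitem{Zh2} V. V. Zhikov, Density of smooth functions in weighted Sobolev spaces, \emph{Dokl. Math.} 88 (2013).

\end{thebibliography}

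\end{document}
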